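# Node-wise Modular Learning with Rejection: Gated Causal Generative Models Represent Exactly the Positive Discrete Nested Markov Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023) showed how to train a deep causal generative model in modules, so that pre-trained generators can be reused. Their modules contain whole c-components, and their pairwise shared noise cannot imitate every confounder with three or more children. We show that both restrictions disappear if samples may be rejected. Take a known causal graph on finite-valued variables, freeze any full-support generator at each node, and attach to it an accept/reject gate that reads pairwise shared noise. Under a calibration condition on the gates, these models represent exactly the strictly positive nested Markov distributions of the graph. Their accepted samples follow every identifiable interventional distribution. Each gate can be computed separately from all others. At the population level, the gates can also be trained one at a time by adversarial problems that are convex in the gate's tables. The price is rejection. For a fixed graph and a fixed density-ratio bound $B\ge2$, the optimal worst-case acceptance probability is $2^{-\Theta(\beta)}$ up to constant factors, where $\beta$ is an explicit graphical count of bits.

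## 1. Introduction

A deep causal generative model (DCM) places a generator at each node of a causal graph. Once it fits the observational distribution, it answers identifiable queries by forward sampling (Kocaoglu et al., 2018; Xia et al., 2021). Large generators are expensive to train, so one would like to assemble a DCM from existing ones.

Consider symptoms ($1$), an X-ray ($2$) and a diagnosis ($3$), with graph $1\to2\to3$, $1\leftrightarrow3$. Rahman & Kocaoglu (2023; 2024) show that a pre-trained X-ray generator can be frozen while mechanisms $1$ and $3$ are trained together. Now suppose that the hidden hospital also affects the X-ray. Two obstacles appear.

First, the image joins a larger c-component. Their method then trains its generator jointly with the other mechanisms in that component.

Second, the confounder has three children, a case they leave as future work. Pairwise noise may then be unable to fit the data. On three variables with no directed edges, it forces $I(1;2)+I(1;3)\le H(1)$ (Fritz, 2012), which fails for three slightly noisy copies of one fair bit.

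Other approaches avoid these obstacles only in part. Xia et al. (2021) share noise across bidirected cliques, but train all mechanisms jointly. Rahman et al. (2024) use conditional generators, but build a network for each query.

The second obstacle is an instance of a general phenomenon. Hidden-variable models satisfy equality constraints, which define the *nested Markov model* (Tian & Pearl, 2002; Richardson et al., 2023), and also inequality constraints. Identification formulas use only the equalities, whereas a DCM is bound by both. Evans (2018) proved that on finite domains the hidden-variable model has the same dimension as the nested Markov model. It can still miss an open subset of it.

We give an architecture with one mechanism per node that reaches every positive discrete nested Markov distribution. It keeps all generators frozen and adds confounding through gates, each of which is a separate module (Theorems 3.4 and 3.5). We also determine when its rejection cost is independent of the dimension (Theorem 4.1).

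The closest earlier idea is the detection loophole in Bell experiments (Pearle, 1970). From Massar & Pironio (2003) we borrow the device of guessing other parties' inputs, rejecting wrong guesses, and mixing protocols so that rejections look independent. Their parties all share one random variable. Here the noise is only pairwise, the graph is arbitrary, and the same gates must work under all identifiable interventions. Our first two lower bounds use the discrepancy method (Babai et al., 1992); see Massar (2002) and Buhrman et al. (2003) for related bounds on detector efficiency. Azadi et al. (2019) correct a single generator by rejection.

## 2. Background

**Definition 2.1 (Causal graph and SCM).** A causal graph $G$ has a set $V$ of $n$ nodes, acyclic directed edges, and bidirected edges. A structural causal model (SCM) with graph $G$ draws each variable from a kernel given its parents and some mutually independent latent variables. Any two children of a latent are joined by a bidirected edge. The SCM is *semi-Markovian* if each latent has at most two children.

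Node $v$ takes values in $\{0,1\}^{d_v}$, with $d_v\ge1$. For $S\subseteq V$, let $d(S)=\sum_{v\in S}d_v$ and $Fa(S)=S\cup Pa(S)$. A set is *connected* if the bidirected edges inside it connect it. The *c-components* of $S$ are its maximal connected subsets. A *sink* of $S$ is a member with no child in $S$. The number of bidirected edges at $v$ is $\deg(v)$. "Positive" means strictly positive everywhere.

**Definition 2.2 (Intrinsic sets).** Let $\mathcal R(A)$ be the family of sets obtainable from $A$ by repeatedly deleting a sink or passing to a c-component. Put $\mathcal R=\mathcal R(V)$. The nonempty connected members of $\mathcal R$ are the *intrinsic* sets.

**Definition 2.3 (Nested Markov model; see Evans, 2018).** A positive distribution $P$ is *nested Markov* if there are nonnegative functions $Q[S](x_{Fa(S)})$, $S\in\mathcal R$, with $Q[V]=P$, $Q[\emptyset]=1$, and

$$Q[S]=\prod_{C\text{ a c-component of }S}Q[C],\tag{1}$$

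$$\sum_{x_v}Q[S]=Q[S\setminus v]\qquad\text{for every sink }v\text{ of }S.\tag{2}$$

These *c-factors* are positive and determined by $P$ (Lemma A.1). We use two published results (Tian & Pearl, 2002; Shpitser & Pearl, 2008; Richardson et al., 2023).

- In every SCM with graph $G$, the kernels $Q[S]=P(x_S\mid \mathrm{do}(x_{V\setminus S}))$ depend only on $x_{Fa(S)}$ and satisfy (1) and (2) for all $S\subseteq V$.
- Let $D$ consist of $Y$ and its ancestors in $G$ with $X$ removed. The effect of $X$ on $Y$ is identifiable if and only if all c-components of $D$ are intrinsic. In that case,

$$P(y\mid \mathrm{do}(x))=\sum_{x_{D\setminus Y}}\ \prod_{C\text{ a c-component of }D}Q[C].\tag{3}$$

For a general nested Markov distribution, (3) defines the identifiable effects.

## 3. Gated Modular Training

At each node we are given a positive kernel $g_v(x_v\mid x_{Pa(v)})$, the pre-trained generator. It receives no confounding noise and is never modified. We write $g_S=\prod_{v\in S}g_v$ and likewise $p_S=\prod_{v\in S}p_v$.

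**Definition 3.1 (Gated DCM).** A gated DCM has an independent noise $U_e$ for each bidirected edge $e$, and a gate $a_v\big(x_{Fa(v)},(U_e)_{e\ni v}\big)\in[0,1]$ at each node. To *run it on $S$*, fix the values outside $S$, draw the noises, and sample the nodes of $S$ from their generators in topological order. Each gate in $S$ accepts with probability $a_v$, using a private coin. The run is accepted if all of them accept.

The probability of an accepted run with output $x_S$ is

$$R[S]=g_S\;\mathbb E\prod_{v\in S}a_v .$$

Rejection can create selection bias. The following condition prevents it.

**Definition 3.2 (Calibration).** A gated DCM is *calibrated* with rates $p_v\in(0,1]$ if

$$\sum_{x_v}R[S]=p_v\,R[S\setminus v]\qquad\text{for all }S\in\mathcal R\text{ and all sinks }v\text{ of }S.$$

It *represents* $P$ if it is calibrated and $R[V]=p_VP$.

In words, given that the other gates accept, a sink accepts at a rate that does not depend on the other values. This is a property of the model alone and involves no interventional data.

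### 3.1. Modular Training

We first explain the construction on the c-component $\{1,3\}$ of the front-door graph, with $x_1$ binary. We need nonnegative functions $h_1,h_3$, later rescaled into gates, with prescribed values of $\mathbb Eh_1$, $\mathbb Eh_3$ and $\mathbb Eh_1h_3$.

Let the shared noise carry a uniform guess $z$ of $x_1$ and a label. Each of the three labels below has a small probability $\eta^2$. Otherwise both functions vanish.

| Label | $h_1$ | $h_3$ |
|---|---|---|
| $\{1\}$ | $\eta^{-2}W_1(x_1)$ | $0$ |
| $\{3\}$ | $0$ | $\eta^{-2}W_3(x_2,x_3)$ |
| $\{1,3\}$ | $2\eta^{-1}\mathbf 1[z=x_1]$ | $\eta^{-1}W_{13}(z,x_2,x_3)$ |

Then

$$\mathbb Eh_1h_3=W_{13},\qquad \mathbb Eh_1=W_1+\eta,\qquad \mathbb Eh_3=W_3+\eta\,\mathbb E_zW_{13}.$$

For small $\eta$, any three positive targets can be matched by nonnegative tables $W$. Node $1$ needs no information about the targets of node $3$. The general construction gives each intrinsic set to one node in the same way.

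**Definition 3.3 (Owner and unseen width).** Fix a total order $\prec$ on $V$. The *owner* $o(C)$ of a set $C$ is its last node. The variables unseen by the owner are $K_C=Fa(C)\setminus Fa(o(C))$. The *unseen width* of the order is

$$b=\max_{C\text{ intrinsic}}d(K_C).$$

Let $m$ be the largest number of intrinsic sets inside one c-component of $G$. For a nested Markov $P$, put $T_C=Q[C]/g_C$. Call $B\ge1$ a *ratio bound* if $1/B\le T_C\le B$ for all intrinsic $C$. One always exists, by positivity.

**Theorem 3.4.** *Let $G$ be any causal graph, let the generators be positive, and let $P$ be a positive distribution.*

*(i) If a gated DCM represents $P$, then $P$ is nested Markov. For every identifiable effect, a run on $D$ with $X=x$ is accepted with probability $p_D$, and the accepted $Y$ has law $P(y\mid\mathrm{do}(x))$.*

*(ii) Conversely, let $P$ be nested Markov with ratio bound $B$, and let $\prec$ be any order. Then $P$ is represented by a gated DCM with rates*

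$$p_v=B^{-1}\big(m^2B^42^{b}\big)^{-\deg(v)}.\tag{4}$$

*The noise laws depend only on $G$, the dimensions, $\prec$ and $B$. The gate $a_v$ depends, in addition, only on the ratios $T_C$ of the sets owned by $v$.*

The gates can therefore be computed in parallel. They can also be learned without first computing any c-factor.

**Theorem 3.5.** *In Theorem 3.4(ii), let $\prec$ be topological. Algorithm 2 fits one gate at a time to a marginal of $P$ and freezes it. Each stage minimizes a population loss that is convex in that gate's tables and has minimum zero. Whichever minimizers are chosen, the final model represents $P$.*

### 3.2. Consequences

The construction covers confounders with any number of children, even for effects that are not identifiable.

**Corollary 3.6.** *Take any SCM with graph $G$ whose kernels $Q[S]$, $S\subseteq V$, are positive. There is a gated DCM whose accepted runs on $V\setminus X$ have law $P(x_{V\setminus X}\mid\mathrm{do}(x))$ for all $X$ and $x$.*

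It also says something about ordinary SCMs. Define the *dropout distribution* $P^p$ as follows. Draw $x\sim P$ and mark each node $v$ independently with probability $1-p_v$. Replace the marked nodes and their descendants by a symbol $\bot$.

**Corollary 3.7.** *A positive $P$ satisfies the conditional independences implied by $G$ if and only if, for some rates $p_v\in(0,1]$, a semi-Markovian SCM with graph $G$ generates $P^p$.*

Thus conditional independence is the only constraint on $P$ that survives every level of dropout. The proofs are in Appendices A and C.

## 4. Evaluation of the Rejection Cost

Since $d(K_C)=d(Fa(C))-d(Fa(o(C)))$, ordering the nodes by increasing $d(Fa(v))$ is optimal for all $C$ at once. The smallest unseen width is therefore

$$\beta=\max_{C\text{ intrinsic}}\Big(d(Fa(C))-\max_{v\in C}d(Fa(v))\Big).$$

In the front-door graph with binary symptoms and diagnosis, $\beta=1$ for every image size.

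For an image inside a c-component, take the second example of Rahman & Kocaoglu (2023):

$$Z_3\to Z_1\to Z_2,\quad X_1\to Z_1\to X_2,\quad Z_3\leftrightarrow Z_1\leftrightarrow Z_2,\quad X_1\leftrightarrow X_2.$$

Let $Z_1$ be an image and the other variables binary. Their algorithm trains $Z_1,Z_2,Z_3$ together. Here the image generator stays frozen, and again $\beta=1$.

If $G$ has $k$ bidirected edges, (4) gives

$$\log_2(1/p_V)\le 2k\beta+O_{G,B}(1).\tag{5}$$

The next theorem shows that exponential dependence on $\beta$ is unavoidable on every graph.

**Theorem 4.1.** *Let the generators be uniform.*

*(i) For every graph and all dimensions, there is a nested Markov $P$ with ratio bound $2$ such that every gated DCM representing it has $p_V\le\sqrt{n2^{n+3}}\;2^{-\beta/2}$.*

*(ii) Fix a graph, an order of unseen width $b$, and noise laws. Suppose a rule represents every semi-Markovian $P$ with ratio bound $2$, choosing $a_v$ only from the c-factors owned by nodes $u\preceq v$. Then $p_V\le2^{1+n/2}\,2^{-b/2}$ for some such $P$, although another gated DCM represents that $P$ with all rates $1/2$.*

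*(iii) Let $G$ be a bidirected path with $k$ edges, endpoints of dimension $r+1$ and binary interior nodes, so that $\beta=r+k$. For some nested Markov $P$ with ratio bound $2$, every gated DCM representing it has $p_V\le2^{1-kr/2}$.*

By (5) and (i), for fixed $G$ and $B\ge2$, the optimal worst-case acceptance probability stays bounded away from zero exactly when $\beta$ stays bounded. Part (ii) shows that node-wise training pays an exponential cost even on distributions that are cheap for joint training. Part (iii) shows that the factor $k$ in (5) is needed: on paths, the leading term is optimal within a factor of four.

## 5. Conclusion

On finite domains, calibrated rejection gives an exact generative description of the positive nested Markov distributions. Pairwise noise suffices, every generator can be pre-trained, and every node is its own module. For a fixed graph and ratio bound, the unseen width governs the worst-case rejection cost.

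## 6. Limitations and Future work

The results concern representation and population-level training with a known graph. Convexity holds in the tables, and need not hold in the weights of a network that approximates them. The constants in (4) are large, $m$ can be exponential in the size of a c-component, and a poor generator makes $B$ large. We do not claim that the construction is practical as it stands, and we prove nothing about counterfactuals.

Theorem 4.1 concerns gates on frozen generators. Generators that read the shared noise themselves may need less rejection. Their optimal cost remains open, as does the exact exponent for gates.

## A. Interventional Sampling

**Lemma A.1.** *Suppose nonnegative functions $Q[S]$, $S\in\mathcal R(A)$, satisfy (1) and (2), and $Q[A]$ is positive. Then they are all positive and determined by $Q[A]$.*

*Proof.* Suppose $Q[S]$ is positive and determined. By (2), so is $Q[S\setminus v]$ for a sink $v$. Hence so are the functions of all prefixes of $S$ in a topological order.

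Let $C$ be a c-component of $S$ and let $v\in C$. The prefixes $S_{\le v}$ and $S_{<v}$ have the same c-components outside $C$. By (1), those factors cancel in the ratio of the two functions. The remaining factors telescope, giving

$$\prod_{v\in C}\frac{Q[S_{\le v}]}{Q[S_{<v}]}=Q[C].$$

So $Q[C]$ is positive and determined. Induction on the number of operations finishes the proof. □

**Lemma A.2.** *Every intrinsic set contained in $A$ belongs to $\mathcal R(A)$.*

*Proof.* We show that, for every $S\in\mathcal R$, the c-components of $S\cap A$ lie in $\mathcal R(A)$. This holds for $S=V$. Passing from $S$ to one of its c-components only discards some c-components of $S\cap A$.

Deleting a sink $u\notin A$ changes nothing. If $u\in A$, then $u$ is a sink of its c-component $C$ in $S\cap A$. Deleting it replaces $C$ by the c-components of $C\setminus u$, which lie in $\mathcal R(A)$. Apply the claim to the intrinsic set itself. □

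*Proof of Theorem 3.4(i).* Different c-components of $S$ read disjoint sets of noises. Hence

$$R[S]=\prod_{C\text{ a c-component of }S}R[C]\qquad\text{for every }S\subseteq V.\tag{6}$$

The function $R[S]/p_S$ depends only on $x_{Fa(S)}$. By (6) and calibration, these functions satisfy (1) and (2) on $\mathcal R$. So $P$ is nested Markov, and Lemma A.1 gives

$$R[S]=p_SQ[S]\qquad(S\in\mathcal R).\tag{7}$$

For an identifiable effect, the parents of $D$ lie in $D\cup X$. Equations (6) and (7) give $R[D]=p_D\prod_CQ[C]$, with $C$ ranging over the c-components of $D$.

This product of c-factors sums to one over $x_D$. Indeed, a sink of $D$ occurs in only one factor. Summing it out by (2) and refactoring by (1) leaves a product of the same form on a smaller set. The acceptance probability is therefore $p_D$, and the accepted $Y$ has law (3). □

## B. Modular Training for Arbitrary Causal Graphs

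### B.1. Shared Noise and Gates

We work with an arbitrary family $\mathcal C$ of nonempty connected sets and arbitrary targets $T_C(x_{Fa(C)})\in[1/B,B]$. Define $m$, $b$ and the rates (4) with $\mathcal C$ in place of the intrinsic sets. Put $\eta=1/(mB^2)$.

For each $C\in\mathcal C$, fix a bidirected spanning tree $\tau_C$ of $C$. Partition $K_C$ into possibly empty sets $K_{C,v}\subseteq Fa(v)$, $v\in C$. Let $N_C=2^{d(K_C)}$.

**Noise.** The noise $U_e$ consists of the following independent parts.

- A *label*. It equals $C$ with probability $\eta^2$, for each $C\in\mathcal C$ in the c-component of $G$ containing $e$, and is blank otherwise. This is possible because $m\eta^2\le1$.
- For each $C$ with $e\in\tau_C$, a uniform *$C$-guess* of $x_{K_C}$.

**Label factor.** Suppose $v\in C$ has $i$ bidirected edges into $C$ and $j$ to nodes outside $C$. Set

$$\alpha_{C,v}=\eta^{-i-2j}\;\mathbf 1[\text{every edge at }v\text{ has label }C].$$

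**Guess factor.** If $|C|=1$, set $\gamma_{C,v}=1$. Otherwise let $t_v$ be the degree of $v$ in $\tau_C$, and set

$$\gamma_{C,v}=N_C^{\,t_v-1}\,2^{d(K_{C,v})}\;\mathbf 1[\text{the }C\text{-guesses at }v\text{ coincide and agree with }x\text{ on }K_{C,v}].$$

**Tables.** Each $C$ has a table $W_C(x_{Fa(C)})\in[0,B]$, held by its owner. For $v\ne o(C)$ put $w_{C,v}=1$. For $v=o(C)$, let $w_{C,v}$ be $W_C$ evaluated at $x_{Fa(v)}$, with the common $C$-guess at $v$ in place of $x_{K_C}$. If those guesses differ, put $w_{C,v}=0$. A singleton needs no guess.

**Gate.** Define

$$h_v=\sum_{C\in\mathcal C:\,v\in C}\alpha_{C,v}\,\gamma_{C,v}\,w_{C,v},\qquad a_v=p_vh_v .$$

At most one term of $h_v$ is nonzero. The labels ensure this if $\deg(v)\ge1$, and otherwise only $C=\{v\}$ can occur. Also $\alpha_{C,v}\le\eta^{-2\deg(v)}$, $\gamma_{C,v}\le2^{b\deg(v)}$ and $w_{C,v}\le B$. By (4), $a_v\in[0,1]$ for every choice of tables.

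### B.2. Algorithm Description

For $\emptyset\ne S\subseteq C$, let $c(S,C)$ be the number of bidirected edges between $S$ and $C\setminus S$. Define a function $\overline W_{C,S}$ as follows.

- If $o(C)\notin S$, put $\overline W_{C,S}=1$.
- Otherwise, let $S_0$ be the component of $o(C)$ in the forest $\tau_C[S]$. Obtain $\overline W_{C,S}$ by averaging $W_C$ uniformly over the variables in $K_{C,v}$, $v\in C\setminus S_0$.

This function depends only on $x_{Fa(S)}$, and $\overline W_{C,C}=W_C$.

**Algorithm 1: FitGate($v$)**

1. For the sets $S\in\mathcal C$ owned by $v$, in order of decreasing size, put
$$W_S=T_S-\sum_{C\in\mathcal C:\,C\supsetneq S}\eta^{c(S,C)}\,\overline W_{C,S}.\tag{8}$$
2. Return $a_v$.

If $o(C)\in S\subseteq C$, then $o(C)=o(S)$. So (8) uses only tables that the same node has already computed.

**Algorithm 2: AdversarialTraining**

1. Let $\mathcal C$ be the intrinsic sets and let $\prec$ be topological.
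2. For each $v$ in order, put $A=\{u:u\preceq v\}$. Minimize the following loss over the tables of $v$, with entries in $[0,B]$, and freeze them:

$$L_v=\max_{|f|\le1}\Big(\mathbb E_Pf(x_A)-p_A^{-1}\sum_{x_A}f(x_A)R[A]\Big)+\sum_{\substack{S\in\mathcal R\\ v\in S\subseteq A}}\ \sum_{u\text{ sink of }S}\Big\|\sum_{x_u}R[S]-p_uR[S\setminus u]\Big\|_1 .$$

In the first term, a discriminator $f$ compares data with accepted runs. The second term penalizes failures of calibration.

## C. Theoretical Analysis

### C.1. Matching Distributions with Gates

**Lemma C.1.** *For every choice of tables and every $S\in\mathcal C$,*

$$\mathbb E\prod_{v\in S}h_v=\sum_{C\in\mathcal C:\,C\supseteq S}\eta^{c(S,C)}\,\overline W_{C,S}.\tag{9}$$

*Proof.* Expand the product. Each term chooses a set $C_v\ni v$ for every $v\in S$. If $u\leftrightarrow v$, the term vanishes unless that edge has both labels $C_u$ and $C_v$. Since $S$ is connected, only terms with one common set $C\supseteq S$ survive.

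Fix such a $C$. Labels and guesses are independent, so we treat them separately.

*Labels.* Each edge touching $S$ has label $C$ with probability $\eta^2$. An edge inside $S$ receives weight $\eta^{-1}$ from each end, so it contributes $1$. An edge from $S$ to $V\setminus C$ receives weight $\eta^{-2}$ and also contributes $1$. An edge from $S$ to $C\setminus S$ receives weight $\eta^{-1}$ and contributes $\eta$. Hence

$$\mathbb E\prod_{v\in S}\alpha_{C,v}=\eta^{c(S,C)}.$$

*Guesses.* We claim that $\mathbb E\prod_{v\in S}\gamma_{C,v}w_{C,v}=\overline W_{C,S}$. This is immediate if $|C|=1$.

Otherwise, let $S'$ be a component of $\tau_C[S]$ and put $K'=\bigcup_{v\in S'}K_{C,v}$. The number of tree edges touching $S'$ is

$$\sum_{v\in S'}t_v-(|S'|-1)=1+\sum_{v\in S'}(t_v-1).$$

The product $\prod_{v\in S'}\gamma_{C,v}$ vanishes unless all these edges carry one guess $z$ that agrees with $x$ on $K'$. For each such $z$, probability times weight equals $2^{d(K')}/N_C$. There are $N_C/2^{d(K')}$ such values of $z$. Taking the expectation with this weight therefore averages uniformly over them.

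Different components of $\tau_C[S]$ touch disjoint sets of tree edges, so they are independent. A component without $o(C)$ contributes $1$. The component containing $o(C)$, if there is one, contributes $\overline W_{C,S}$. This proves the claim and (9). □

**Proposition C.2.** *For every family $\mathcal C$ and all targets in $[1/B,B]$, Algorithm 1 returns valid gates with $R[C]=p_C\,g_C\,T_C$ for every $C\in\mathcal C$.*

*Proof.* Suppose the tables already computed lie in $[0,B]$. If $C\supsetneq S$, then $c(S,C)\ge1$, because $C$ is connected. The sum in (8) has at most $m$ terms, so it lies between $0$ and $m\eta B=1/B$. Thus $W_S\in[0,B]$, and by induction the gates are valid. Substituting (8) into (9) gives $\mathbb E\prod_{v\in S}h_v=T_S$. □

### C.2. Correctness of Modular Training

*Proof of Theorem 3.4(ii).* Apply Proposition C.2 to the intrinsic sets with $T_C=Q[C]/g_C$. The c-components of every $S\in\mathcal R$ are intrinsic. By (1) and (6), $R[S]=p_SQ[S]$ on $\mathcal R$. Equation (2) gives calibration, and $R[V]=p_VP$. The claims about dependence follow from Appendix B.1 and Algorithm 1. □

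*Proof of Theorem 3.5.* By (9), for intrinsic $C$ the function $R[C]$ is affine in the tables of $o(C)$ and independent of all other tables. A set $S\in\mathcal R$ with $S\subseteq A$ has at most one c-component owned by $v$. Its other c-components have earlier owners. By (6), $R[S]$ is affine in the tables of $v$. Hence $L_v$ is convex.

Assume inductively that $R[C]=p_CQ[C]$ for all intrinsic sets with owners before $v$. The tables from Algorithm 1 extend this equality to the sets owned by $v$. Since $Q[A]=P(x_A)$, they achieve $L_v=0$.

Now take any minimizer. The functions $R[S]/p_S$, $S\in\mathcal R(A)$, satisfy (1) by (6). They satisfy (2) by the penalty when $v\in S$, and by the induction hypothesis when $v\notin S$. The discriminator term gives $R[A]/p_A=Q[A]$. By Lemma A.1, $R[S]=p_SQ[S]$ on $\mathcal R(A)$. By Lemma A.2, this includes every intrinsic set owned by $v$.

This completes the induction. At the last node we obtain (7), so the model represents $P$. □

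### C.3. General Confounders and Dropout

*Proof of Corollary 3.6.* Apply Proposition C.2 to all nonempty connected sets, with $T_C=Q[C]/g_C$ and $B$ large enough. By (1) and (6), $R[S]=p_SQ[S]$ for all $S\subseteq V$. Take $S=V\setminus X$. □

*Proof of Corollary 3.7.* Call $A$ *ancestral* if it contains its parents. By the local Markov theorem of Richardson (2003), $P$ satisfies the conditional independences implied by $G$ if and only if the following holds:

> For every ancestral $A$ and every sink $v$ of $A$, the conditional $P(x_v\mid x_{A\setminus v})$ depends only on $x_{Fa(C)}$, where $C$ is the c-component of $v$ in $A$.

Suppose this holds, and fix a topological order. For a c-component $C$ of an ancestral set and $v\in C$, let $C_v$ be the c-component of $v$ in $C_{\le v}$. Put

$$f_C=\prod_{v\in C}P(x_v\mid x_{Fa(C_v)\setminus v}).$$

This is a positive function of $x_{Fa(C)}$. For every ancestral $A$, the chain rule gives $P(x_A)=\prod_Cf_C$ over the c-components of $A$.

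Apply Proposition C.2 to these sets, with uniform generators and $T_C=f_C/g_C$. Then $R[A]=p_AP(x_A)$ for all ancestral $A$. Let a node output $\bot$ when its gate rejects or a parent is $\bot$. This defines a semi-Markovian SCM with graph $G$.

In this SCM and in $P^p$, the set of nodes different from $\bot$ is always ancestral. In both, it contains $A$ with values $x_A$ with probability $p_AP(x_A)$. By downward induction on $A$, these numbers determine the probability that it equals $A$ with values $x_A$. So the two laws coincide.

Conversely, suppose an SCM with graph $G$ generates $P^p$. For ancestral $A$, equation (1) in that SCM writes $p_AP(x_A)$ as a product of functions of $x_{Fa(C)}$, one for each c-component $C$ of $A$. A sink $v$ occurs only in the factor of its own c-component. The local property follows. □

### C.4. Lower Bounds on the Rejection Cost

Let $s_v\in\{\pm1\}$ encode the first bit of $x_v$. Fix an intrinsic set $C$ and let $H$ be its set of sinks. Let $\xi$ be a $\pm1$-valued function of $x_{Fa(C)}$ that does not involve the bits $s_v$, $v\in H$. Define

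$$\theta=\xi\prod_{v\in H}s_v,\qquad Q[S]=2^{-d(S)}\Big(1+\tfrac12\theta\,\mathbf 1[C\subseteq S]\Big).\tag{10}$$

Equation (1) holds because $C$ is connected. Equation (2) is immediate if $C\not\subseteq S$. So let $v$ be a sink of $S\supseteq C$. If $v\in C$, then $v\in H$, and summing over $s_v$ removes $\theta$. If $v\notin C$, then $v\notin Fa(C)$, and $\theta$ does not involve $x_v$.

Thus $P=Q[V]$ is nested Markov with ratio bound $2$. By (7), every gated DCM representing it satisfies

$$\mathbb E_U\prod_{v\in C}a_v=p_C\big(1+\tfrac12\theta\big).\tag{11}$$

Multiplying by $\theta$ and averaging over uniform $x$ gives

$$\tfrac12p_V\le\tfrac12p_C=\mathbb E_U\,\mathbb E_x\Big[\theta\prod_{v\in C}a_v\Big].\tag{12}$$

*Proof of Theorem 4.1(i).* Let $C$ attain $\beta$. By linearity in each gate, the right side of (12) is at most

$$\max_{(f_v)}\ \mathbb E_x\Big[\theta\prod_{v\in C}f_v(x_{Fa(v)})\Big],$$

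where the $f_v$ are $\{0,1\}$-valued. The number $J$ of such tuples satisfies $\ln J\le n2^{d(Fa(C))-\beta}$.

Choose the $M\ge2^{d(Fa(C))-n}$ values of $\xi$ as independent uniform signs. For a fixed tuple, the average is a linear combination of these signs with coefficients at most $1/M$ in absolute value. It is therefore sub-Gaussian with variance parameter $1/M$. The expected maximum is at most

$$\sqrt{2\ln J/M}\le\sqrt{n2^{n+1}}\;2^{-\beta/2}.$$

Some $\xi$ achieves this bound, and (12) finishes the proof. □

*Proof of Theorem 4.1(ii).* Let $C$ attain $b$. Let $y$ list the bits of $x_{K_C}$ other than first bits, so that $y$ has $r\ge b-n$ bits. For $\lambda\in\{0,1\}^r$, take $\xi=(-1)^{\langle\lambda,y\rangle}$.

We first realize (10) by a semi-Markovian SCM. Put an independent uniform sign $\sigma_e$ on each edge of $\tau_C$. Let each non-sink of $C$ choose one child in $C$. For $v\in C$, let $\zeta_v$ be the product of the $s_u$ over the nodes $u$ that chose $v$, times the factors of $\xi$ belonging to $K_{C,v}$. This is a function of $x_{Fa(v)}$ that does not involve $s_v$. Give $v$ the kernel

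$$\kappa_v=2^{-d_v}\Big(1+2^{-1/|C|}\,s_v\,\zeta_v\prod_{e\in\tau_C,\ e\ni v}\sigma_e\Big),$$

and give all other nodes uniform kernels.

When a product of these kernels is expanded, a subset of $C$ contributes to the expectation only if no tree edge leaves it. Only $\emptyset$ and $C$ qualify. Since $\prod_{v\in C}s_v\zeta_v=\theta$, we obtain (10). The gates $a_v=2^{d_v-1}\kappa_v$ represent this distribution with all rates $1/2$.

Now apply the given rule. Sets owned by nodes before $o(C)$ do not contain $C$, so their c-factors are uniform. Hence $F=\prod_{v\in C\setminus o(C)}a_v$ does not depend on $\lambda$. The gate of $o(C)$ does not read $y$. Writing $x'$ for the remaining bits, (12) gives

$$\tfrac12p_V\le\mathbb E_{U,x'}\Big|\mathbb E_y\big[(-1)^{\langle\lambda,y\rangle}F\big]\Big|.$$

Since $0\le F\le1$, Cauchy–Schwarz and Parseval's identity bound the average of the right side over $\lambda$ by $2^{-r/2}$. Some $\lambda$ achieves this bound. □

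*Proof of Theorem 4.1(iii).* Number the path $0,\dots,k$ and take $C=V$. Let $y_0,y_k\in\{0,1\}^r$ be the non-first bits of the endpoints. Put $\xi=(-1)^{\langle y_0,y_k\rangle}$ and $N=2^r$.

Multiply (11) by $\prod_vs_v$ and average over the first bits. With $\tilde a_v=\mathbb E_{s_v}[s_va_v]$, we get

$$\tfrac12p_V\,\xi(y_0,y_k)=\mathbb E_U\big[\tilde a_0(y_0,U_1)\,\tilde a_1(U_1,U_2)\cdots\tilde a_k(U_k,y_k)\big].$$

Read both sides as kernels of integral operators between $L^2$ spaces of probability measures. The left side is a multiple of a Hadamard matrix, and its $N$ singular values all equal $\tfrac12p_VN^{-1/2}$.

The right side is a product of $k+1$ operators, each of Hilbert–Schmidt norm at most $1$. For each of them, the geometric mean of the $N$ largest singular values is at most $N^{-1/2}$. The product of the $N$ largest singular values is submultiplicative for compact operators (Horn, 1950). Therefore

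$$\tfrac12p_VN^{-1/2}\le N^{-(k+1)/2},$$

which gives $p_V\le2^{1-kr/2}$. □
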